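\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\kbar}{{\bar k}}
\newcommand{\trial}{^{\rm trial}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Noise-Induced Attraction to Saddle Points and Maximizers in Stochastic Sequential Quadratic Optimization\\ with Weakly Active Inequality Constraints}
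\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the first-order guarantees of the stochastic sequential quadratic optimization algorithm of Curtis, Robinson, and Zhou cannot be strengthened, under their assumptions, to include even the weak second-order necessary condition. The algorithm is run with exact subproblem solutions, its smallest admissible step size, and unbiased Gaussian gradient errors whose variance vanishes slowly relative to the step sizes. The points considered are KKT points with linearly independent active constraints and a weakly active bound. Under a nonsingularity condition that places no restriction on the sign of the curvature, every such point, even a strict maximizer, attracts nearby starting points with positive probability for some periodic sequence of positive-definite subproblem matrices and small initial parameters. For a model maximizer at the vertex of the orthant in $\R^n$, $n\geq4$, with isotropic noise, the threshold on the condition number of the sequence is exactly $(\sqrt n+1)/(\sqrt n-1)$. For a constant matrix, and points whose Lagrangian Hessian is positive definite on the lineality space of the critical cone, attraction is possible if the value of a certain matrix game is positive and impossible if it is negative. An explicit example shows isotropic noise causing convergence, with probability arbitrarily close to one, to a saddle point from starting points at which the noiseless algorithm escapes.
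\end{abstract}

\section{Introduction}\label{sec.intro}

We study which points can be limits of a stochastic sequential quadratic optimization (SQP) algorithm for problems with deterministic nonlinear equality and inequality constraints. The algorithm is that of Curtis, Robinson, and Zhou~\cite{CRZ}, which extends the method for equality constraints in~\cite{BCRZ}. Each iteration solves a quadratic subproblem built from a stochastic gradient and then moves part of the way to its solution. A central observation of~\cite{CRZ} is that inequality constraints make this direction biased even when the gradient estimate is unbiased. The remedy in~\cite{CRZ} is to let the variance vanish. Gao, Ng, Mahoney, and Na~\cite{GNMN} instead average past gradients, and obtain almost-sure convergence with one sample per iteration. The global guarantees in both articles concern first-order stationarity.

For stochastic gradient methods, nondegenerate noise usually turns a first-order guarantee into a second-order one. This goes back to Pemantle~\cite{Pem}, and it has been extended to nonsmooth and constrained problems at saddle points that lie on an active manifold~\cite{BHS,DDJ,QMMZ}. For smooth constrained problems, that hypothesis corresponds to strict complementarity. Without it, deterministic algorithms can fail. Gould and Toint~\cite{GT} showed that minimizers of a barrier function can converge to a point that violates the strong second-order necessary condition. Nouiehed, Lee, and Razaviyayn~\cite{NLR} showed that projected gradient descent can converge to such a point from a set of positive measure, and conjectured that noise does not help. The stochastic counterexamples known to us use special noise: multiplicative noise with a large constant step size~\cite{ZLSU}, bounded noise for a nonsmooth objective~\cite{LH}, or a tailored perturbation law~\cite{Sparse}. The last two articles also prove avoidance results for better-behaved perturbations.

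\subsection{Contributions}

We show that, through the bias identified in~\cite{CRZ}, additive isotropic Gaussian noise can \emph{create} convergence to saddle points and maximizers. Near a weakly active bound, noise of size $\sigma_k$ produces a bias of size $\sigma_k$ that varies over distances of size $\sigma_k$. At that scale the bias competes with the Hessian, however small $\sigma_k$ is.

Our results concern the smallest step size allowed in~\cite{CRZ}, Gaussian errors, and a KKT point $x_*$ with linearly independent active constraints and at least one weakly active bound. The schedules covered include step sizes of order $k^{-b}$ and variances of order $k^{-2b'}$ for any $b\in(\frac12,1)$ and $b'\geq b$. These satisfy the variance condition in~\cite{CRZ}. We call $x_*$ attracting if, from every nearby starting point and with small initial merit and ratio parameters, it is the limit with positive probability.

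\begin{itemize}
\item The theory in~\cite{CRZ} allows any prescribed bounded and uniformly positive-definite sequence of subproblem matrices $\{H_k\}$. Theorem~\ref{th.periodic} shows that $x_*$ is attracting for some periodic sequence whenever the Lagrangian Hessian is nonsingular on a certain nonzero subspace. The constraints may be nonlinear, and the Hessian may be negative definite.
\item Theorem~\ref{th.threshold} determines how much variation in $\{H_k\}$ is needed for a small multiple of $\exp(-\frac12\|x\|^2)$ on $\R^n_{\geq0}$, $n\geq4$, with isotropic noise. Convergence to the global maximizer is possible exactly when the ratio of the eigenvalue bounds exceeds $(\sqrt n+1)/(\sqrt n-1)$, a number that tends to one. Above this threshold, the probability can be made arbitrarily close to one from any given starting point.
\item Theorem~\ref{th.constant} treats a constant matrix, at points where the Hessian is positive definite on the lineality space of the critical cone. Apart from the case of value zero, it identifies the second-order property that the algorithm does guarantee: a reduced Hessian must have nonnegative value as a matrix game. This is strictly weaker than the strong second-order condition once two bounds are weakly active.
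\item Proposition~\ref{prop.example} gives a quadratic example in two variables with $H_k=I$, in which the noise is the cause of convergence to a saddle point.
\end{itemize}
The failures in Theorem~\ref{th.threshold} and Proposition~\ref{prop.example} also occur with positive probability under noise of constant variance when gradients are averaged as in~\cite{GNMN}. To our knowledge, these are the first results showing that a stochastic SQP method with exact subproblem solutions converges to maximizers under additive Gaussian noise, and the first characterization of its possible limits without strict complementarity.

Several tools are borrowed. Lemma~\ref{lem.confine} is a version of the argument for convergence to attractors in stochastic approximation~\cite{Ben}, and Theorem~\ref{th.periodic} uses pole placement from control theory~\cite{Won}. The potential in Lemma~\ref{lem.barrier} is a Gaussian smoothing, in the manner of~\cite{CM}, of the forward-backward envelope~\cite{PB}. It acts as a barrier function, so that lemma is a stochastic relative of the example in~\cite{GT}.

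\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H:=\sqrt{v^THv}$, and $\dist_H$ for the corresponding distance. The coordinate vectors are $e_i$, and $\one$ is their sum. Inequalities between vectors, $v_+:=\max\{v,0\}$, and $v_-:=\max\{-v,0\}$ are componentwise. Components are denoted by $v_i$ or $[v]_i$. The letter $C$ denotes a positive constant that may change between occurrences. With $\Phi$ the distribution function of a standard normal variable $Y$, we define for $s>0$
\[
 \omega_s(t):=\E[(sY-t)_+],\qquad \omega_s(\infty):=0.
\]
This function is increasing in $s$, and $\omega_s'(t)=-\Phi(-t/s)$. As $t\to\infty$ one has $\log\omega_s(t)\sim-t^2/(2s^2)$, so $\omega_{s'}(t)=o(\omega_s(t))$ whenever $s'<s$.

\subsection{Organization}

Section~\ref{sec.setting} states the problem and assumptions, and Section~\ref{sec.algorithm} recalls the algorithm. The three theorems are proved in Section~\ref{sec.analysis}. Section~\ref{sec.example} contains the explicit example, and Section~\ref{sec.conclusion} lists the cases that remain open.

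\section{Setting}\label{sec.setting}

As in~\cite{CRZ}, inequality constraints are expressed through bounds, so the problem is
\begin{equation}\label{prob}
 \min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\geq0,
\end{equation}
where $c:\R^n\to\R^m$ has Jacobian $J(x)$. We allow $m=0$. The following three assumptions are in force unless stated otherwise.

\begin{assumption}\label{ass.prob}
The derivatives $\nabla f$ and $J$ are Lipschitz continuous on $\R^n_{\geq0}$ with constants $L>0$ and $\Gamma>0$. The point $x_*$, with $J_*:=J(x_*)$, satisfies
\[
 \nabla f(x_*)+J_*^T\lambda_*-\nu_*=0,\qquad c(x_*)=0,\qquad 0\leq x_*\perp\nu_*\geq0,
\]
and $f$ and $c$ are twice continuously differentiable near $x_*$. With $\Acal:=\{i:[x_*]_i=0\}$, the rows of $J_*$ and the vectors $e_i^T$, $i\in\Acal$, are linearly independent (LICQ). The set $\Bcal:=\{i\in\Acal:[\nu_*]_i=0\}$ of weakly active bounds is nonempty.
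\end{assumption}

Let $Q$ be the Hessian of $f+\lambda_*^Tc$ at $x_*$, let $\Acal_+:=\Acal\setminus\Bcal$, and define
\[
 \Tcal:=\{y:J_*y=0,\ y_{\Acal_+}=0\},\qquad
 \Ccal:=\{y\in\Tcal:y_\Bcal\geq0\},\qquad
 \Lcal:=\{y\in\Tcal:y_\Bcal=0\}.
\]
Here $\Ccal$ is the critical cone and $\Lcal$ is its lineality space. By the LICQ, $y\mapsto y_\Bcal$ maps $\Tcal$ onto $\R^{|\Bcal|}$. At a local minimizer, $y^TQy\geq0$ on $\Ccal$ (the \emph{strong} second-order condition), and hence on $\Lcal$ (the \emph{weak} one).

\begin{assumption}\label{ass.g}
The gradient estimates are $g_k=\nabla f(x_k)+\sigma_kZ_k$, where the $Z_k$ are independent copies of $Z\sim\Ncal(0,\Sigma)$ with $\Sigma\succ0$. The noise levels $\{\sigma_k\}$ and step size parameters $\{\beta_k\}\subset(0,1]$ are prescribed, positive, and nonincreasing, with
\[
 \sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty,\qquad\sigma_k=O(\beta_k),\qquad\frac{\sigma_k}{\sigma_{k+1}}-1=o(\beta_{k+1}).
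\]
\end{assumption}

The first three conditions are those for diminishing step sizes in~\cite[Section~4.3]{CRZ}. The last one says that the noise level varies slowly. It implies
\begin{equation}\label{eq.slow}
 \exp\Big(-\epsilon\sum_{j<k}\beta_j\Big)=o(\sigma_k)\quad\text{for every }\epsilon>0.
\end{equation}
All four hold, for any $k_0\geq0$ and $\sigma_1>0$, when
\begin{equation}\label{eq.power}
 \beta_k=(k+k_0)^{-b},\qquad\sigma_k=\sigma_1\Big(\frac{1+k_0}{k+k_0}\Big)^{b'},\qquad\tfrac12<b<1,\quad b'\geq b.
\end{equation}
Thus the variance may decay at an arbitrarily fast polynomial rate. The choice $\beta_k\propto1/k$ is excluded.

\begin{assumption}\label{ass.H}
The symmetric matrices $\{H_k\}$ are prescribed and satisfy $\zeta I\preceq H_k\preceq\kappa_HI$ with $\zeta>0$. The regularization parameters $\{\mu_k\}$ are prescribed and lie in $(0,\mu]$ for a fixed $\mu$.
\end{assumption}

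\section{Algorithm}\label{sec.algorithm}

We recall \cite[Algorithm~1]{CRZ}. Its inputs include $x_1\geq0$, $\tau_0,\xi_0>0$, and $\vartheta,\eta,\epsilon_\tau,\epsilon_\xi\in(0,1)$. Write $c_k:=c(x_k)$ and $J_k:=J(x_k)$, and let $P_k$ be the orthogonal projector onto the null space of $J_k$. Iteration $k$ first computes
\begin{equation}\label{prob.v}
 v_k:=\argmin_v\{\tfrac12\|c_k+J_kv\|^2+\tfrac12\mu_k\|P_kv\|^2:\ x_k+v\geq0\}.
\end{equation}
If $c_k\neq0$ and $v_k=0$, the algorithm stops, and we regard the iterates as constant from then on. Otherwise, it computes
\begin{equation}\label{prob.d}
 d_k:=\argmin_d\{g_k^Td+\tfrac12d^TH_kd:\ J_kd=J_kv_k,\ x_k+d\geq0\}
\end{equation}
and the trial values
\[
 \tau_k\trial:=\frac{(1-\vartheta)(\|c_k\|-\|c_k+J_kd_k\|)}{g_k^Td_k+\frac12d_k^TH_kd_k},\qquad
 \xi_k\trial:=\frac{-\tau_kg_k^Td_k+\|c_k\|-\|c_k+J_kd_k\|}{\tau_k\|d_k\|^2},
\]
each of which is $\infty$ if its denominator is not positive. The merit parameter is $\tau_k:=\tau_{k-1}$ if $\tau_{k-1}\leq\tau_k\trial$, and $\tau_k:=\min\{(1-\epsilon_\tau)\tau_{k-1},\tau_k\trial\}$ otherwise. The ratio parameter $\xi_k$ is updated in the same way with $\epsilon_\xi$ and $\xi_k\trial$. Finally,
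\begin{equation}\label{eq.step}
 x_{k+1}:=x_k+\alpha_kd_k,\qquad\alpha_k:=a_k\beta_k,\qquad a_k:=\frac{2(1-\eta)\xi_k\tau_k}{\tau_kL+\Gamma},
\end{equation}
where we require $a_0\beta_1\leq1$. The theory in~\cite{CRZ} covers every step size in a certain interval, and \eqref{eq.step} is the left endpoint of that interval.

It is proved in \cite[Section~4.2]{CRZ} that $\tau_k\trial>0$ and $\xi_k\trial\geq\zeta/2$ in every iteration. Hence $\{a_k\}$ is positive and nonincreasing, and its limit is positive in any run with $\liminf\tau_k\trial>0$. If $m=0$, then $d=0$ is feasible for \eqref{prob.d}, so $g_k^Td_k\leq-d_k^TH_kd_k$. In that case $\tau_k\trial=\infty$ and $\xi_k\trial\geq\zeta$, so $a_k=a_0$ for all $k$ whenever $\xi_0\leq\zeta$. In particular, if $m=0$, $\xi_0\in[\zeta/2,\zeta]$, and $f$ and $\nabla f$ are bounded, then the event on which the analysis in~\cite{CRZ} is conditioned occurs surely.

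For $m=0$ we also consider a variant in which Assumption~\ref{ass.g} is replaced by the gradient averaging of~\cite{GNMN}:
\begin{equation}\label{eq.avg}
 g_k=(1-\gamma_k)g_{k-1}+\gamma_k(\nabla f(x_k)+\sigma Z_k'),\qquad\gamma_k=k^{-b''},\qquad\beta_k=\beta_1k^{-b}.
\end{equation}
Here $\frac12<b<1$, $0<b''<2b-1$, the noise level $\sigma>0$ is constant, and the $Z_k'$ are independent copies of $Z$.

\begin{definition}
The point $x_*$ is \emph{attracting} for $(\{H_k\},\Sigma)$ if there are a neighborhood of $x_*$ and $\tau_*>0$ such that $\P[x_k\to x_*]>0$ for every $x_1\geq0$ in the neighborhood, all $\tau_0\leq\tau_*$ and $\xi_0\leq\zeta/2$, and all sequences satisfying Assumption~\ref{ass.g}.
\end{definition}

\section{Analysis}\label{sec.analysis}

We first approximate the search direction near $x_*$ by a projection onto the critical cone. We then give general criteria for attraction and avoidance, and apply them to periodic and to constant matrices. Throughout,
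\[
 \Delta_k:=x_k-x_*,\qquad y_k:=\Delta_k/\sigma_k,\qquad r_k:=\|\Delta_k\|+\|g_k-\nabla f(x_k)\|.
\]

\subsection{Subproblems Near a KKT Point}

For $H\succeq\zeta I$ and $y,z\in\R^n$, define
\begin{equation}\label{eq.D}
 D_H(y,z):=\argmin_d\{(Qy+z)^Td+\tfrac12d^THd:\ y+d\in\Ccal\}.
\end{equation}
Then $y+D_H(y,z)$ is the projection of $y-H^{-1}(Qy+z)$ onto $\Ccal$ in the norm $\|\cdot\|_H$. Hence $D_H$ is positively homogeneous and Lipschitz continuous, with constant $\zeta^{-1}$ in $z$. Our first lemma compares it with the search direction.

\begin{lemma}\label{lem.local}
Suppose that $\{H_k\}$ takes finitely many values. There exist $\delta,\tau_*,C>0$ and $\kappa\in(0,1)$ such that, in any iteration with $r_k\leq\delta$, the algorithm does not stop, $\tau_k\trial\geq\tau_*$, and
\begin{gather}
 \|d_k-D_{H_k}(\Delta_k,g_k-\nabla f(x_k))\|\leq C\|c_k\|+o(r_k),\label{eq.model}\\
 \|c_{k+1}\|\leq(1-\kappa\alpha_k)\|c_k\|+C\alpha_kr_k^2,\qquad[x_{k+1}]_{\Acal_+}=(1-\alpha_k)[x_k]_{\Acal_+}.\label{eq.feas}
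\end{gather}
The function $o(\cdot)$ does not depend on $k$ or on the run.
\end{lemma}
\begin{proof}
Drop the index $k$. By the LICQ, for $x$ near $x_*$ and each $u\in\R^m$ there is $\hat v(u)$ with $J\hat v(u)=u$, $\hat v(u)_\Acal=0$, and $\|\hat v(u)\|\leq C_0\|u\|$. For small $u$ one has $x+\hat v(u)\geq0$. With $t:=1/(1+\mu C_0^2)$, the objective of \eqref{prob.v} at $\hat v(-tc)$ is at most $\frac12(1-t)\|c\|^2$. Hence $\|c+Jv\|\leq(1-\kappa)\|c\|$ with $1-\kappa:=\sqrt{1-t}$. So the algorithm does not stop, and $\|Jv\|\leq2\|c\|$. Since $\hat v(Jv)$ is feasible for \eqref{prob.d}, the denominator of $\tau\trial$ is at most $C\|c\|$. Its numerator is at least $(1-\vartheta)\kappa\|c\|$, which gives $\tau\trial\geq\tau_*$.

The data $(g,J,Jv,x)$ of \eqref{prob.d} lie within $O(r)$ of $(\nabla f(x_*),J_*,0,x_*)$, for which the primal-dual solution is $(0,\lambda_*,\nu_*)$. Under the LICQ and with $H\succ0$, the primal-dual solution is a locally Lipschitz function of the data~\cite{Rob}. Hence $\|d\|+\|\lambda-\lambda_*\|+\|\nu-\nu_*\|=O(r)$. For small $r$, complementarity gives $[x+d]_{\Acal_+}=0$ and $\nu_i=0$ for $i\notin\Acal$. Together with $Jd=Jv$, $\alpha\leq1$, and Taylor's theorem, this proves \eqref{eq.feas}.

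Let $z:=g-\nabla f(x)$. Subtracting the stationarity condition at $x_*$ from that of \eqref{prob.d} gives
\[
 Q\Delta+z+Hd+J_*^T(\lambda-\lambda_*)-(\nu-\nu_*)=o(r).
\]
Moreover, $J_*(\Delta+d)=c+Jd+O(r^2)$. So there is $p$ with $J_*p=J_*(\Delta+d)$, $p_\Acal=0$, and $\|p\|\leq C\|c\|+O(r^2)$. The vector $\Delta+d-p$ lies in $\Ccal$, and its components in $\Bcal$ are complementary to $[\nu-\nu_*]_\Bcal=\nu_\Bcal\geq0$. These are the optimality conditions for $d-p=D_H(\Delta,z+Hp+o(r))$. Lipschitz continuity of $D_H$ yields \eqref{eq.model}.
\end{proof}

\subsection{General Algorithm Behavior}

If $\{H_k\}$ has period $\ell$, define the \emph{mean direction}
\[
 \bar D(y):=\frac1\ell\sum_{k=1}^\ell\E[D_{H_k}(y,Z)].
\]
A \emph{trapping region} for a continuous vector field $F$ is a nonempty compact set
\[
 \Rcal=\{y\in\mathcal U:V_1(y)\leq0,\dots,V_N(y)\leq0\},
\]
with $\mathcal U$ open and $V_j\in C^1(\mathcal U)$, such that $\nabla V_j(y)^TF(y)<0$ whenever $y\in\Rcal$ and $V_j(y)=0$. By compactness, these inequalities hold with a uniform margin on the part of $\Rcal$ where $V_j$ is near zero. Therefore $\Rcal$ remains trapping under uniformly small changes of $F$, and there is $\epsilon_0>0$ with
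\begin{equation}\label{eq.euler}
 y+t(F(y)+u)\in\Rcal\quad\text{for all }y\in\Rcal,\ t\in[0,\epsilon_0],\ \|u\|\leq\epsilon_0.
\end{equation}
In particular, $\Rcal$ has nonempty interior. We write $R:=1+\max_{y\in\Rcal}\|y\|$.

The next lemma shows that a trapping region confines the scaled iterates. It allows correlated noise, which is needed for \eqref{eq.avg}, and it does not use Assumption~\ref{ass.g}.

\begin{lemma}\label{lem.confine}
Let $\{H_k\}$ be periodic and let $\Rcal$ be a trapping region for $\bar D$. There exist $\epsilon,C>0$ with the following property. For $k\geq\kbar$, let $\{\alpha_k\}$ be deterministic, positive, nonincreasing, and not summable, and let $1\leq\sigma_k/\sigma_{k+1}\leq1+\epsilon\alpha_k$. Let $\{Z_k\}_{k\geq\kbar}$ be a centered Gaussian sequence with $\E[Z_jZ_k^T]=\varrho_{jk}\Sigma$, $\varrho_{jk}\geq0$, and $\varrho_{kk}=1$. Then there is an event determined by $\{Z_k\}_{k\geq\kbar}$, of probability at least
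\[
 1-C\mathcal V,\qquad\text{where }\mathcal V:=\sum_{j,k\geq\kbar}\alpha_j\alpha_k\varrho_{jk},
\]
on which the following holds for every $l\geq\kbar$. If $y_\kbar\in\Rcal$ and, for $\kbar\leq k<l$, one has $\sigma_{k+1}y_{k+1}=\sigma_ky_k+\alpha_kd_k$ and
\begin{equation}\label{eq.err}
 \|d_k/\sigma_k-D_{H_k}(y_k,Z_k)\|\leq\epsilon(1+\|Z_k\|),
\end{equation}
then $\|y_l\|\leq R$.
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ below depend only on the maps $D_{H_k}$, their period, $\Sigma$, and $\Rcal$. Fix a small $\epsilon$. Since $\mathcal V\geq\alpha_\kbar^2$, by enlarging $C$ we may assume that $\alpha_\kbar\leq\epsilon^2$. Partition the indices into consecutive blocks $I$ with $t_I:=\sum_{k\in I}\alpha_k\in[\epsilon,2\epsilon]$, and fix a finite $\epsilon$-net of $\Rcal$.

The correlation between square-integrable functions of $Z_j$ and of $Z_k$ is at most $\varrho_{jk}$. This is Gebelein's inequality~\cite{Geb}, which follows in any dimension from the Hermite expansion. Apply Chebyshev's inequality in each block and sum over the blocks. With probability at least $1-C\mathcal V$, every block $I$ and every point $y'$ of the net satisfy
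\[
 \Big\|\sum_{k\in I}\alpha_k\big(D_{H_k}(y',Z_k)-\E[D_{H_k}(y',Z)]\big)\Big\|\leq\epsilon t_I,\qquad
 \sum_{k\in I}\alpha_k\|Z_k\|\leq(1+\E\|Z\|)t_I.
\]
The partial sums of $\E[D_{H_k}(y',Z)]-\bar D(y')$ are bounded by periodicity. So, by summation by parts, replacing $\E[D_{H_k}(y',Z)]$ with $\bar D(y')$ changes the first sum by $O(\alpha_\kbar)=O(\epsilon t_I)$.

As long as $\|y_k\|\leq R$, the hypotheses give
\[
 y_{k+1}=y_k+\alpha_k\big(D_{H_k}(y_k,Z_k)+O(\epsilon(1+\|Z_k\|))\big).
\]
Suppose that a block starts at $y\in\Rcal$. By induction and the second bound above, its iterates stay within $O(\epsilon)\leq1$ of $y$. Comparing them with the nearest point of the net shows that a completed block ends at $y+t_I(\bar D(y)+O(\epsilon))$. For small $\epsilon$, this point is in $\Rcal$ by \eqref{eq.euler}. Induction over the blocks completes the proof.
\end{proof}

We can now reduce attraction to a property of the mean direction.

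\begin{lemma}\label{lem.attract}
If $\{H_k\}$ is periodic and $\bar D$ has a trapping region $\Rcal$ whose interior contains a point $y^\circ\in\Ccal$, then $x_*$ is attracting.
\end{lemma}
\begin{proof}
Take $\delta,\tau_*,C,\kappa$ from Lemma~\ref{lem.local}. With $\tau_0\leq\tau_*$ and $\xi_0\leq\zeta/2$, one has $\alpha_k=a_0\beta_k$ as long as $r_1,\dots,r_k\leq\delta$.

We first steer the run into $\Rcal$. Fix a large $\kbar$ and put $p:=\sigma_\kbar y^\circ$. The vector $z_k:=-Q\Delta_k-H_k(p-\Delta_k)$ gives $D_{H_k}(\Delta_k,z_k)=p-\Delta_k$. With positive probability, $\|\sigma_kZ_k-z_k\|\leq\sigma_\kbar^2$ for all $k<\kbar$. On this event let $W_k:=\|\Delta_k-p\|+(2C/\kappa)\|c_k\|$. Then $r_k=O(W_k+\sigma_\kbar)$, and when this is small Lemma~\ref{lem.local} gives
\[
 W_{k+1}\leq(1-\tfrac12\kappa\alpha_k)W_k+\alpha_k\big(o(W_k)+o(\sigma_\kbar)\big).
\]
Hence there is $\delta_1>0$, independent of $\kbar$ and of the sequences, such that for large $\kbar$ the bound $W_k\leq\delta_1$ implies $r_k\leq\delta$ and
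\[
 W_{k+1}\leq(1-\tfrac14\kappa\alpha_k)W_k+\alpha_k\,o(\sigma_\kbar)\leq\delta_1.
\]
If $\|\Delta_1\|+(2C/\kappa)\|c_1\|\leq\delta_1/2$, then iterating and using \eqref{eq.slow} gives $W_\kbar=o(\sigma_\kbar)$. Thus, for large $\kbar$, one has $y_\kbar\in\Rcal$ and $\|c_\kbar\|\leq\epsilon_1\sigma_\kbar$, where $\epsilon_1:=\epsilon/(2C)$ and $\epsilon$ is from Lemma~\ref{lem.confine}.

Next, fix a small $\epsilon_2>0$. Intersect the event of Lemma~\ref{lem.confine} with the event that $\sigma_k(1+\|Z_k\|)^2\leq\epsilon_2$ for all $k\geq\kbar$. The intersection is independent of the steering event. Its probability tends to one as $\kbar\to\infty$, since $\sum\beta_k^2$ and $\sum\sigma_k^2$ are finite. On both events we show by induction that $\|y_k\|\leq R$ and $\|c_k\|\leq\epsilon_1\sigma_k$ for $k\geq\kbar$. These bounds give $r_k\leq R\sigma_k(1+\|Z_k\|)\leq R\epsilon_2$. For small $\epsilon_2$, inequality \eqref{eq.model} and homogeneity then imply \eqref{eq.err}, so $\|y_{k+1}\|\leq R$. Also, \eqref{eq.feas} gives
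\[
 \|c_{k+1}\|\leq\big((1-\kappa\alpha_k)\epsilon_1+CR^2\epsilon_2\alpha_k\big)\sigma_k\leq(1-\tfrac12\kappa\alpha_k)\epsilon_1\sigma_k\leq\epsilon_1\sigma_{k+1}.
\]
This completes the induction, and $\|\Delta_k\|\leq R\sigma_k\to0$.
\end{proof}

More can be said at the vertex of the orthant. In the next lemma, $D_H$ and $\bar D$ are formed with $\Ccal=\R^n_{\geq0}$ and an arbitrary symmetric matrix $Q$. Lemma~\ref{lem.confine} still applies, since its proof does not use the fact that $Q$ is the Hessian.

\begin{lemma}\label{lem.vertex}
Let $m=0$, $x_*=0$, and $\xi_0\leq\zeta$. Let $\{H_k\}$ be periodic and let $\bar D$ have a trapping region $\Rcal\supseteq[0,t]^n$ with $t>0$. There is $L_0>0$, independent of $f$, with the following property. If, for some $\bar\sigma>0$,
\[
 \|\nabla f(x)-Qx\|\leq L_0\|x\|\quad\text{for all }x\geq0\text{ with }\|x\|\leq R\bar\sigma,
\]
then
\begin{itemize}
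\item[(a)] $\P[x_k\to0]>0$ for every $x_1\geq0$;
\item[(b)] under \eqref{eq.power} with $\sigma_1\leq\bar\sigma$ and $x_1\in[0,t\sigma_1]^n$, one has $\P[x_k\to0]\geq1-O(k_0^{1-2b})$ as $k_0\to\infty$;
\item[(c)] statement (a) also holds for the variant \eqref{eq.avg}.
\end{itemize}
\end{lemma}
\begin{proof}
Here $\alpha_k=a_0\beta_k$ and $d_k=D_{H_k}(x_k,g_k-Qx_k)$ exactly. Set $L_0:=\zeta\epsilon/(2R)$, with $\epsilon$ from Lemma~\ref{lem.confine}. Under Assumption~\ref{ass.g}, inequality \eqref{eq.err} then holds whenever $\sigma_k\leq\bar\sigma$ and $\|y_k\|\leq R$. Part (b) follows from Lemma~\ref{lem.confine} with $\kbar=1$, whose condition on $\{\sigma_k\}$ holds for large $k_0$.

For (a), any value $p\geq0$ of $x_k+d_k$ is produced by $g_k=-H_k(p-x_k)$, and $g_k$ has a positive conditional density. So, with positive probability, $x_k+d_k\in[0,t\sigma_\kbar/2]^n$ for all $k<\kbar$. For large $\kbar$, \eqref{eq.slow} then gives $y_\kbar\in[0,t]^n$, and Lemma~\ref{lem.confine} applies from iteration $\kbar$.

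For (c), put $\sigma_k:=\sigma\sqrt{\gamma_k/2}$. This sequence satisfies $\sigma_k/\sigma_{k+1}-1=O(1/k)$ and \eqref{eq.slow}, so the same steering gives $y_\kbar\in\Rcal$ with positive probability. Define $s_k>0$ by $s_k^2=(1-\gamma_k)^2s_{k-1}^2+\gamma_k^2\sigma^2$. The ratios $q_k:=s_k^2/\sigma_k^2$ obey $q_k=(1-(2+o(1))\gamma_k)q_{k-1}+2\gamma_k$, so $q_k\to1$. For $k\geq\kbar$ write $g_k-\nabla f(x_k)=u_k+s_kZ_k$, where $u_\kbar=0$ and
\[
 s_{k+1}Z_{k+1}=(1-\gamma_{k+1})s_kZ_k+\gamma_{k+1}\sigma Z'_{k+1},\qquad
 u_{k+1}=(1-\gamma_{k+1})(u_k+\nabla f(x_k)-\nabla f(x_{k+1})).
\]
Given the first $\kbar-1$ iterations, $Z_\kbar$ is a nondegenerate Gaussian vector. Hence the conditional law of $\{Z_k\}_{k\geq\kbar}$ has the same null sets as the law in which $Z_\kbar\sim\Ncal(0,\Sigma)$, and we may work with the latter. Under it, each $Z_k$ has covariance $\Sigma$, and for large $\kbar$ and $j<k$,
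\[
 \varrho_{jk}=\prod_{i=j+1}^k(1-2\gamma_i/q_i)^{1/2}\leq\prod_{i=j+1}^k(1-\gamma_i/2).
\]
Thus $\sum_{k>j}\gamma_k\varrho_{jk}\leq2$. Since $\alpha_k/\gamma_k$ is decreasing, $\mathcal V\leq5\sum_{j\geq\kbar}\alpha_j^2/\gamma_j$, which tends to zero as $\kbar\to\infty$. By a union bound, $\sup_{k\geq\kbar}\alpha_k(1+\|Z_k\|)/\gamma_{k+1}$ tends to zero in probability.

Suppose that this supremum is small and the event of Lemma~\ref{lem.confine} occurs. We show by induction that $\|y_k\|\leq R$ and $\|u_k\|\leq\frac12\zeta\epsilon\sigma_k$. These bounds and $q_k\to1$ imply \eqref{eq.err}, hence $\|y_{k+1}\|\leq R$ and $\|d_k\|\leq C\sigma_k(1+\|Z_k\|)$. Therefore
\[
 \|u_{k+1}\|\leq(1-\gamma_{k+1})(\|u_k\|+L\alpha_k\|d_k\|)\leq(1-\tfrac12\gamma_{k+1})\tfrac12\zeta\epsilon\sigma_k\leq\tfrac12\zeta\epsilon\sigma_{k+1}.
\]
This completes the induction, and $\|x_k\|\leq R\sigma_k\to0$.
\end{proof}

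Our avoidance results rest on the following deterministic lemma.

\begin{lemma}\label{lem.repel}
Let $\alpha_k=a_k\beta_k$, where $\{a_k\}$ is nonincreasing with a positive limit. Let $\{W_k\}$ and $\{U_k\}$ be real sequences such that $W_k\to0$ and $\sum\beta_kU_k$ converges.
\begin{itemize}
\item[(a)] If $W_{k+1}-W_k\geq\alpha_k\sigma_kU_k$ for all large $k$, then $\limsup W_k/\sigma_k\leq0$.
\item[(b)] There is no $\epsilon>0$ such that $W_{k+1}-W_k\geq\alpha_k(\epsilon|W_k|+\epsilon\sigma_k+\sigma_kU_k)$ for all large $k$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), sum over $j\geq k$. Since $\{a_j\sigma_j\}$ is nonincreasing, Abel's inequality gives
\[
 W_k\leq a_k\sigma_k\sup_{l\geq k}\Big|\sum_{j=k}^l\beta_jU_j\Big|=o(\sigma_k).
\]
If the inequality in (b) held, then $1-\sigma_k/\sigma_{k-1}=o(\alpha_k)$ would give, for large $k$,
\[
 \frac{W_{k+1}}{\sigma_k}-\frac{W_k}{\sigma_{k-1}}=\frac{W_{k+1}-W_k}{\sigma_k}+\frac{W_k}{\sigma_k}\Big(1-\frac{\sigma_k}{\sigma_{k-1}}\Big)\geq\alpha_k(\epsilon+U_k).
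\]
The series $\sum\alpha_kU_k$ converges by Abel's test. So $W_{k+1}/\sigma_k\to\infty$, which contradicts (a).
\end{proof}

\subsection{Periodic Matrices}

We now show that periodic sequences can produce a rich family of mean directions. Let $\Ccal^\circ:=\{y\in\Tcal:y_\Bcal>0\}$. For $u\in\Tcal\setminus\{0\}$ and $y\in\Ccal^\circ$, the set $\{a\in\R:y+au\in\Ccal\}$ is an interval with endpoints $-a_u^-(y)$ and $a_u^+(y)$, where $a_u^\pm(y)\in(0,\infty]$.

\begin{lemma}\label{lem.realize}
Let $K\succeq0$ have range $\Tcal$. For $j\in\{1,2\}$, let $u^j\in\Tcal\setminus\{0\}$ and $s_j,\theta_j>0$. Suppose that the field
\begin{equation}\label{eq.F}
 F(y):=-KQy+\sum_{j=1}^2\theta_j\Big(\omega_{s_j}\big(a_{u^j}^-(y)\big)-\omega_{s_j}\big(a_{u^j}^+(y)\big)\Big)u^j
\end{equation}
has a trapping region $\Rcal\subset\Ccal^\circ$ in the space $\Tcal$. Then, for every $\Sigma\succ0$, the point $x_*$ is attracting for some periodic $\{H_k\}$.
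\end{lemma}
\begin{proof}
Let $P_\perp$ be the orthogonal projector onto $\Tcal^\perp$ and let $\kappa_j:=s_j/\|u^j\|_\Sigma$. For small $\epsilon>0$, put
\[
 H^0:=\epsilon^{-2}(K+P_\perp)^{-1},\qquad H^j:=\epsilon^{-1}\big(\kappa_ju^j(u^j)^T+\epsilon I\big)^{-1}\quad(j=1,2).
\]
For $y\in\Rcal$, one has $D_{H^0}(\epsilon y,z)=-\epsilon^2K(\epsilon Qy+z)$ when $\epsilon\|z\|$ is below a fixed constant, because then no bound is active. For all $z$, both sides are $O(\epsilon^2(1+\|z\|))$. By the Gaussian tail bound, $\epsilon^{-3}\E[D_{H^0}(\epsilon y,Z)]\to-KQy$ uniformly on $\Rcal$.

Now fix $j$ and drop it from $u$, $s$, and $\kappa$. The vector $\epsilon^{-1}D_{H^j}(\epsilon y,z)$ solves
\[
 \min_d\ (\epsilon Qy+z)^Td+\tfrac12d^T(\kappa uu^T+\epsilon I)^{-1}d\quad\text{s.t.}\quad y+d\in\Ccal.
\]
Since $d=0$ is feasible, the solution has norm $O(1+\|z\|)$, and its component orthogonal to $u$ is $O(\sqrt\epsilon(1+\|z\|))$. Let $\epsilon\to0$ along a sequence on which the points of $\Rcal$ converge to $y$. Every limit of the solutions has the form $au$ with $y+au\in\Ccal$. Compare with the vectors $a'u$ for $-a_u^-(y)<a'<a_u^+(y)$, which are eventually feasible. It follows that $a$ minimizes $au^Tz+a^2/(2\kappa)$ over the interval, so $a$ is the projection of $-\kappa u^Tz$ onto it. Since $-\kappa u^TZ\sim\Ncal(0,s^2)$, the mean of this projection is $\omega_s(a_u^-(y))-\omega_s(a_u^+(y))$. By dominated convergence and compactness, $\epsilon^{-1}\E[D_{H^j}(\epsilon y,Z)]$ converges uniformly on $\Rcal$ to this multiple of $u$.

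Let one period consist of $\lceil\epsilon^{-3}\rceil$ copies of $H^0$ and $\lceil\theta_j/\epsilon\rceil$ copies of $H^j$ for $j=1,2$, and let $\ell$ be its length. Then $\ell\bar D(\epsilon y)\to F(y)$ uniformly on $\Rcal$. So, for a fixed small $\epsilon$, the set $\epsilon\Rcal$ is trapping for the restriction of $\bar D$ to $\Tcal$. Since $y+D_H(y,z)\in\Tcal$, one has $P_\perp\bar D(y)=-P_\perp y$ for all $y\in\R^n$. Hence the sum of $\epsilon\Rcal$ and a small closed ball in $\Tcal^\perp$ is a trapping region in $\R^n$. Its interior meets $\Ccal$, and Lemma~\ref{lem.attract} applies.
\end{proof}

The sum in \eqref{eq.F} is the bias. In our first main result it serves as a feedback control, which measures the distance to one bound and stabilizes all directions.

\begin{theorem}\label{th.periodic}
Suppose that Assumptions~\ref{ass.prob}--\ref{ass.H} hold. Suppose also that, for some $i\in\Bcal$, the subspace $\Tcal_i:=\{y\in\Tcal:y_i=0\}$ is nonzero and the quadratic form of $Q$ is nonsingular on $\Tcal_i$. Then, for every $\Sigma\succ0$, there is a periodic sequence of positive-definite matrices $\{H_k\}$ for which $x_*$ is attracting.
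\end{theorem}
\begin{proof}
We construct the data of Lemma~\ref{lem.realize}, beginning with $K$. Choose a $Q$-orthogonal basis $w^1,\dots,w^N$ of $\Tcal_i$, scaled so that the nonzero numbers $q_j:=(w^j)^TQw^j$ are distinct. By nonsingularity, there is $w^0\in\Tcal$ with $[w^0]_i=1$ that is $Q$-orthogonal to $\Tcal_i$. By the LICQ, there is a nonzero $y^0=\sum_{j\geq1}p_jw^j\in\Tcal_i$ whose components in $\Bcal\setminus\{i\}$ are positive. Choose $\varsigma\in\{-1,1\}^N$ with $\sum_j\varsigma_jq_jp_j>0$, and set
\[
 K:=\begin{bmatrix}w^0&\cdots&w^N\end{bmatrix}\begin{bmatrix}N+1&\varsigma^T\\\varsigma&I\end{bmatrix}\begin{bmatrix}w^0&\cdots&w^N\end{bmatrix}^T,\qquad A:=KQ.
\]
The middle matrix is positive definite, so $K\succeq0$ has range $\Tcal$. For $j\geq1$ one has $Aw^j=q_j(w^j+\varsigma_jw^0)$, and therefore $[Ay^0]_i>0$.

For $h\in\R^N$, let $\hat u:=w^0+\sum_jh_jw^j$, and define $\pi:\Tcal\to\Tcal_i$ by $\pi y:=y-y_i\hat u$. The restriction of $\pi A$ to $\Tcal_i$ has the matrix $\diag(q)-h(\varsigma_1q_1,\dots,\varsigma_Nq_N)$, with characteristic polynomial
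\[
 \prod_l(\lambda-q_l)+\sum_jh_j\varsigma_jq_j\prod_{l\neq j}(\lambda-q_l).
\]
The $q_j$ are distinct and nonzero, so by Lagrange interpolation we can choose $h$ to make this polynomial $(\lambda-1)^N$. By Lyapunov's theorem, there is an inner product $\langle\cdot,\cdot\rangle$ on $\Tcal_i$, with norm $|\cdot|$, such that
\begin{equation}\label{eq.lyap}
 \langle v,\pi Av\rangle\geq\tfrac12|v|^2\quad\text{for all }v\in\Tcal_i.
\end{equation}

We next choose the bias. The function $s\mapsto-\omega_s'(1)/\omega_s(1)$ is continuous, tends to $\infty$ as $s\to0$, and tends to $0$ as $s\to\infty$. Let $t_1$ and $t_2$ be points where it equals $1$ and $3$, respectively. For small $\delta>0$, put
\begin{gather*}
 y^\delta:=y^0+\delta w^0\in\Ccal^\circ,\qquad\psi:=[Ay^\delta]_i,\qquad\bar u:=Ay^\delta/\psi,\\
 u^1:=3\bar u-2\hat u,\qquad u^2:=2\hat u-\bar u,\qquad s_j:=\delta t_j,\qquad\theta_j:=\frac{\psi}{2\delta\,\omega_{t_j}(1)}.
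\end{gather*}
As $\delta\to0$, the number $\psi$ has a positive limit and the vectors $u^j$ stay bounded. Moreover, $[u^j]_i=1$, $u^1+u^2=2\bar u$, and $u^1+3u^2=4\hat u$.

Consider $y=y^\delta+v$ with $v\in\Tcal$ and $\|v\|=O(\delta^3)$. Its components in $\Bcal\setminus\{i\}$ are bounded away from zero. So $a^-_{u^j}(y)=y_i=\delta+v_i$, while $a^+_{u^j}(y)$ is bounded away from zero and contributes an exponentially small term to \eqref{eq.F}. Using $\omega_{\delta t}(a)=\delta\,\omega_t(a/\delta)$ and Taylor's theorem, we obtain
\begin{align*}
 F(y)&=-\psi\bar u-Av+\frac\psi2\Big(\Big(1-\frac{v_i}\delta\Big)u^1+\Big(1-\frac{3v_i}\delta\Big)u^2\Big)+O(\delta^4)\\
 &=-Av-\frac{2\psi}\delta v_i\hat u+O(\delta^4).
\end{align*}
Let $V(v):=v_i^2+|\pi v|^2$, a positive-definite form on $\Tcal$ that does not depend on $\delta$. Since $v=v_i\hat u+\pi v$ and $\pi\hat u=0$, inequality \eqref{eq.lyap} and Young's inequality give, when $V(v)=\delta^6$,
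\[
 \tfrac12\nabla V(v)^TF(y^\delta+v)\leq-\Big(\frac{2\psi}\delta-C\Big)v_i^2-\tfrac14|\pi v|^2+O(\delta^7)\leq-\tfrac14\delta^6+O(\delta^7)<0.
\]
Hence $\{y^\delta+v:V(v)\leq\delta^6\}\subset\Ccal^\circ$ is a trapping region for $F$ when $\delta$ is small.
\end{proof}

For instance, take $m=0$, $n=2$, $x_*=(0,1)$, and $f(x)=\exp(-\frac12\|x-x_*\|^2)$. Theorem~\ref{th.periodic} applies, and with $\xi_0=\zeta/2$ the hypotheses of~\cite{CRZ} hold. Yet $x_*$ is the unique global maximizer, and it violates the weak second-order condition.

\subsection{A Threshold for the Condition Number}

The matrices in the preceding proof are ill conditioned and depend on the Hessian. At the vertex of the orthant, one well-conditioned sequence works for all sufficiently flat objectives, and the least condition number can be found exactly. Let
\[
 \chi_n:=\frac{\sqrt n+1}{\sqrt n-1}\quad(n\geq2),\qquad\chi_1:=\infty.
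\]

\begin{lemma}\label{lem.box}
Let $n\geq4$, $\chi>\chi_n$, $\Ccal=\R^n_{\geq0}$, $Q=0$, and $\Sigma=I$. There are $t>0$ and a periodic sequence with $\chi^{-1}I\preceq H_k\preceq I$ such that $[0,t]^n$ is a trapping region for $\bar D$.
\end{lemma}
\begin{proof}
Let $K:=H^{-1}\succeq I$ and $q:=y-Kz$. Then $y+D_H(y,z)=q+K\lambda(q)$, where $\lambda=\lambda(q)$ solves $0\leq\lambda\perp q+K\lambda\geq0$. Hence $\E[D_H(y,Z)]=K\,\E[\lambda]$. Complementarity and $K\succeq I$ give $\|\lambda(q)-\lambda(q')\|\leq\|q-q'\|$. Taking $q'=q_+$ shows that $\|\lambda(q)\|\leq\|q_-\|\leq\|Kz\|$ for $y\geq0$.

For $i=1,\dots,n$, let $u^i$ have $i$th component $1$ and all other components $-\gamma$, and set
\[
 K_i:=I+(\chi-1)\frac{u^i(u^i)^T}{\|u^i\|^2},\qquad\text{so that}\qquad\one^TK_ie_i=1+(\chi-1)\frac{1-(n-1)\gamma}{1+(n-1)\gamma^2}.
\]
At $\gamma=1/(\sqrt n-1)\leq1$, the last expression equals $1-\frac12(\chi-1)(\sqrt n-1)<0$. Fix $\gamma\in(0,1)$ for which it is negative. Then $\theta:=-[K_i]_{ji}/[K_i]_{ii}$, which is the same for all $j\neq i$, exceeds $1/(n-1)$. Since $\|K_ie_j\|^2=1+(\chi^2-1)[u^i]_j^2/\|u^i\|^2$, one also has
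\[
 1<s':=\|K_ie_j\|<s:=\|K_ie_i\|\leq\chi\qquad(j\neq i).
\]

Take $K=K_i$ and $y\geq0$, and let $\underline y:=\min_ly_l$. Put $\hat\lambda:=(q_i)_-e_i/K_{ii}$ and $w:=(q+K\hat\lambda)_-$. Then $w_i=0$ and $\hat\lambda=\lambda(q+w)$, so $\|\lambda(q)-\hat\lambda\|\leq\|w\|$. For $j\neq i$,
\[
 w_j=(q_j-\theta(q_i)_-)_-\leq(q_j)_-+(q_j+\theta q_i)_-.
\]
For $z=Z$, the Gaussian variables $q_j$ and $(q_j+\theta q_i)/(1+\theta)$ have means at least $\underline y$ and standard deviations at most $(s'+\theta s)/(1+\theta)<s$. Hence $\E\|w\|=o(\omega_s(\underline y))$ as $\underline y\to\infty$, uniformly in $y$. Since $\E[(q_i)_-]=\omega_s(y_i)$, summing over $i$ gives
\[
 G_j(y):=\sum_{i=1}^n\E[D_{K_i^{-1}}(y,Z)]_j=\omega_s(y_j)-\theta\sum_{i\neq j}\omega_s(y_i)+o(\omega_s(\underline y)).
\]
Now let $y\in[0,t]^n$ with $y_j=t$. Then $\omega_s(y_j)\leq\frac1{n-1}\sum_{i\neq j}\omega_s(y_i)$, and $\sum_{i\neq j}\omega_s(y_i)\geq\omega_s(\underline y)\geq\omega_s(t)$. So there are $t_0,c_0,C_0>0$, independent of $t$, such that
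\begin{equation}\label{eq.G}
 G_j(y)\leq-c_0\,\omega_s(t)\ \text{ if }\underline y\geq t_0,\qquad\text{and}\qquad G_j(y)\leq C_0\ \text{ always}.
\end{equation}

To handle $\underline y<t_0$, let $K_0:=I+\delta(nI-\one\one^T)$, where $\delta>0$ and $1+n\delta<s$. Its off-diagonal entries equal $-\delta$. For $K=K_0$, complementarity gives $[y+D_H]_j=(q_j-\delta\sum_{l\neq j}\lambda_l)_+$ and $\lambda_l\geq(q_l)_-/s$. With $l\neq j$ such that $y_l=\underline y$, it follows that
\[
 [D_{K_0^{-1}}(y,Z)]_j\leq\max\big\{-t,\ -[K_0Z]_j-(\delta/s)([K_0Z]_l-\underline y)_+\big\}.
\]
The expectation of the right-hand side is always at most $\omega_{1+n\delta}(t)=o(\omega_s(t))$. If $\underline y<t_0$, replace $\underline y$ by $t_0$ and let $t\to\infty$. Dominated convergence shows that the expectation is at most $-c_1$ for all large $t$, where $c_1>0$ does not depend on $t$ or $y$.

Let one period consist of $K_1^{-1},\dots,K_n^{-1}$ and $N>C_0/c_1$ copies of $K_0^{-1}$, and then take $t$ large. In both cases, \eqref{eq.G} gives $[\bar D(y)]_j<0$ on the face $y_j=t$. On the face $y_j=0$, the component $[D_H(y,Z)]_j$ is nonnegative, and it is positive with positive probability. So $[\bar D(y)]_j>0$ there.
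\end{proof}

We now combine this construction with a matching avoidance result.

\begin{theorem}\label{th.threshold}
Suppose that Assumptions~\ref{ass.prob}--\ref{ass.H} hold with $m=0$, $x_*=0$, and $\nabla f(0)=0$.
\begin{itemize}
\item[(a)] If $\kappa_H/\zeta\leq\chi_n$ and $\nabla f(x)\leq0$ for all $x\geq0$ near $0$, then $\P[x_k\to0]=0$ for every $x_1\geq0$.
\item[(b)] Let $n\geq4$, $\chi>\chi_n$, and $\Sigma=I$. There are $L_0,t>0$ and a periodic sequence $\{H_k\}$ with $\zeta=1/\chi$ and $\kappa_H=1$, all depending only on $n$ and $\chi$, such that the following hold whenever $L\leq L_0$ and $\xi_0\leq\zeta$. For every $x_1\geq0$, one has $\P[x_k\to0]>0$, and the same is true for the variant \eqref{eq.avg}. Under \eqref{eq.power} with $t\sigma_1\geq\|x_1\|_\infty$, one has $\P[x_k\to0]\to1$ as $k_0\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from Lemmas~\ref{lem.box} and~\ref{lem.vertex} with $Q=0$ and arbitrary $\bar\sigma$.

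For (a), the matrix $H_k^{-1}$ is a positive multiple of $I+M_k$, where $\|M_k\|\leq(\kappa_H-\zeta)/(\kappa_H+\zeta)\leq1/\sqrt n$. Hence $\one^TH_k^{-1}\geq0$. The optimality conditions of \eqref{prob.d} give $H_kd_k\geq-g_k$. So, with $W_k:=\one^Tx_k$ and $x_k$ near $0$,
\[
 W_{k+1}-W_k\geq-\alpha_k\one^TH_k^{-1}g_k\geq\alpha_k\sigma_kU_k,\qquad U_k:=-\one^TH_k^{-1}Z_k.
\]
The series $\sum\beta_kU_k$ converges almost surely. Lemma~\ref{lem.repel}(a) therefore gives $W_k=o(\sigma_k)$ almost surely on $\{x_k\to0\}$. On this event, $x_k+d_k\geq0$ and $\|H_kd_k\|\geq\|(g_k)_-\|$ imply
\[
 \one^Td_k\geq\|x_k+d_k\|-W_k\geq\|d_k\|-2W_k\geq\kappa_H^{-1}\sigma_k\|(Z_k)_-\|-o(\sigma_k).
\]
Since $\E\|Z_-\|>0$, this contradicts Lemma~\ref{lem.repel}(b), applied with $\kappa_H^{-1}(\|(Z_k)_-\|-\E\|Z_-\|)$ in place of $U_k$.
\end{proof}

Both parts apply to $f(x)=L_0\exp(-\frac12\|x\|^2)$, whose unique global maximizer is $0$. So $\chi_n$ is the exact threshold for $n\geq4$. The bound $L\leq L_0$ only fixes a scale, since multiplying $f$, $g_k$, and $H_k$ by one constant leaves $d_k$ unchanged. Part (a) with $n=1$ also shows that the hypothesis $\Tcal_i\neq\{0\}$ cannot be dropped from Theorem~\ref{th.periodic}.

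\subsection{A Constant Matrix}

In this subsection, $H_k=H$ for all $k$, and $Q$ is positive definite on $\Lcal$, which is automatic if $\Lcal=\{0\}$. Thus the weak second-order condition does not exclude $x_*$. For $u\in\R^{|\Bcal|}$, let $Xu$ minimize $y^TQy$ over $y\in\Tcal$ with $y_\Bcal=u$. The map $X$ is linear, and the reduced Hessian $S:=X^TQX$ satisfies
\begin{equation}\label{eq.schur}
 (Xu)^TQy=(Su)^Ty_\Bcal\quad\text{for all }y\in\Tcal.
\end{equation}
The strong second-order condition says that $S$ is copositive, i.e., $u^TSu\geq0$ for $u\geq0$. The quantity that governs the algorithm is instead
\[
 \val(S):=\max_u\min_i[Su]_i=\min_u\max_i[Su]_i,
\]
where $u$ ranges over the unit simplex. The equality is the minimax theorem for the symmetric matrix $S$.

We first show that, for large $H$, the noise acts as a barrier that tightens each weakly active bound in proportion to a standard deviation.

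\begin{lemma}\label{lem.barrier}
Let $H_0\succ0$, let $P$ be the $H_0$-orthogonal projector onto $\Tcal$, and let $Y:=PH_0^{-1}Z$. Let $s>0$ be the vector of standard deviations of $Y_i$, $i\in\Bcal$. If $Ss>0$, then $x_*$ is attracting for $H=hH_0$ for all large $h$.
\end{lemma}
\begin{proof}
Let $M:=I-H^{-1}Q$, and define the smooth function
\[
 \Psi(y):=\tfrac12y^TQMy+\tfrac12\E[\dist_H^2(My-H^{-1}Z,\Ccal)].
\]
The projection of $My-H^{-1}z$ onto $\Ccal$ is $y+D_H(y,z)$, and $QM=M^TQ$. Hence
\[
 \nabla\Psi(y)=M^T\big(Qy+H(My-y-\bar D(y))\big)=-(H-Q)\bar D(y).
\]
For large $h$, one has $H-Q\succ0$, so $\nabla\Psi^T\bar D<0$ wherever $\nabla\Psi\neq0$.

Put $t:=\sqrt{2\log h}$ and substitute $My=(t/h)w$. Up to an additive constant, $(h/t)^2\Psi(y)$ equals
\[
 \Psi_h(w):=\tfrac12w^TQM^{-1}w+\frac h2\|w-Pw\|_{H_0}^2+\frac h{2t^2}\E[\dist_{H_0}^2(tPw-Y,\Ccal)].
\]
For $v\in\Tcal$, the distance $\dist_{H_0}(v,\Ccal)$ lies between two positive multiples of $\|(v_\Bcal)_-\|$. Let $q(w):=\frac12w^TQw$ and $\Ccal_s:=\{w\in\Tcal:w_\Bcal\geq s\}$. As $h\to\infty$, one has $M\to I$ and the following two facts.
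\begin{itemize}
\item[(i)] If $w\in\Tcal$ and $w_\Bcal>s$, then $\Psi_h(w)\to q(w)$. Indeed, $\E[(Y_i-tw_i)_+^2]=O(h^{-w_i^2/s_i^2})=o(1/h)$ for $i\in\Bcal$.
\item[(ii)] If $w_h\to w$, then $\liminf\Psi_h(w_h)\geq q(w)$, and $\Psi_h(w_h)\to\infty$ if $w\notin\Ccal_s$. Indeed, if $w\notin\Tcal$, then the second term diverges. If $w\in\Tcal$ and $w_i<\theta s_i$ for some $i\in\Bcal$ and $\theta\in(0,1)$, then the third term diverges, because $\P[Y_i\geq t[Pw_h]_i+1]\geq\Phi(-\theta t)=h^{-\theta^2+o(1)}$ for large $h$.
\end{itemize}
Let $w_*:=Xs$. For $v\in\Ccal$, write $v=Xv_\Bcal+v'$ with $v'\in\Lcal$. By \eqref{eq.schur},
\[
 q(w_*+v)-q(w_*)=(Ss)^Tv_\Bcal+\tfrac12v_\Bcal^TSv_\Bcal+q(v'),
\]
which is positive for small $v\neq0$. So $w_*$ is the unique minimizer of $q$ over the intersection of $\Ccal_s=w_*+\Ccal$ with some closed ball $B$ centered at $w_*$. By (ii) and compactness, $\liminf_h\min_{\partial B}\Psi_h>q(w_*)$. By (i), applied to $(1+\epsilon)w_*$ for small $\epsilon$, one has $\limsup_h\min_B\Psi_h\leq q(w_*)$.

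For large $h$, Sard's theorem gives a regular value of $\Psi_h$ strictly between $\min_B\Psi_h$ and $\min_{\partial B}\Psi_h$. The corresponding sublevel set in $B$, expressed in the variable $y$, is a trapping region for $\bar D$. Its interior contains a local minimizer $y^\circ$ of $\Psi$. Since $\bar D(y^\circ)=0$, one has $y^\circ=\E[y^\circ+D_H(y^\circ,Z)]\in\Ccal$, and Lemma~\ref{lem.attract} applies.
\end{proof}

We can now characterize the possible limits.

\begin{theorem}\label{th.constant}
Suppose that Assumptions~\ref{ass.prob}--\ref{ass.H} hold, $H_k=H$ for all $k$, and $Q$ is positive definite on $\Lcal$.
\begin{itemize}
\item[(a)] If $\val(S)>0$, then for every $\Sigma\succ0$ there is $H\succ0$ for which $x_*$ is attracting. There is also $\Sigma\succ0$ for which $x_*$ is attracting with $H=hI$ for all large $h$.
\item[(b)] If $\val(S)<0$, then $\P[x_k\to x_*]=0$ for all $H\succ0$, $\Sigma\succ0$, $x_1\geq0$, and $\tau_0,\xi_0>0$.
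\end{itemize}
\end{theorem}
\begin{proof}
For (a), choose $u>0$ with $Su>0$, and let $w:=Xu$. Given $\Sigma$, take $H_0^{-1}=ww^T+\delta I$ in Lemma~\ref{lem.barrier}. This matrix leaves $\Tcal$ invariant, so $P$ is the Euclidean projector and $Y=(w^TZ)w+\delta PZ$. Hence $s\to\|w\|_\Sigma\,u$ as $\delta\to0$. Alternatively, $H_0=I$ and $\Sigma=ww^T+\delta I$ give $s\to u$. In both cases $Ss>0$ for small $\delta$.

For (b), let $c_0:=-\val(S)$, choose $u$ in the simplex with $Su\leq-c_0\one$, and let $w:=Xu\in\Ccal$. Define
\[
 \Lambda(y,z):=w^T(Qy+z+HD_H(y,z)).
\]
This function is Lipschitz continuous and positively homogeneous. It is nonnegative, because $w$ is a feasible direction at the solution of \eqref{eq.D}. For $z=t\sum_{i\in\Bcal}e_i$ with $t>0$, one has $D_H(0,z)=0$, so $\Lambda(y,z)\geq t-C\|y\|$. Since $Z$ has full support, the continuous function $y\mapsto\E[\Lambda(y,Z)]$ is positive everywhere.

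Almost surely $\sigma_kZ_k\to0$. So, on the event $\{x_k\to x_*\}$, one has $r_k\to0$, Lemma~\ref{lem.local} applies for large $k$, and $\{a_k\}$ has a positive limit. Let $\pi$ be the $H$-orthogonal projector onto $\Lcal$, and put
\[
 \phi_k:=\|c_k\|+\|[x_k]_{\Acal_+}\|,\qquad\psi_k:=\|[x_k]_\Bcal\|.
\]
Since $J_*\Delta_k=c_k+O(r_k^2)$, the definition of $\Lcal$ and \eqref{eq.schur} give
\begin{equation}\label{eq.split}
 \|\Delta_k-\pi\Delta_k\|\leq C(\psi_k+\phi_k)+o(r_k),\qquad-w^TQ\Delta_k\geq c_0\psi_k-C\phi_k-o(r_k).
\end{equation}
Optimality in \eqref{eq.D} along $\Lcal$ gives $\pi D_H(y,z)=-\pi H^{-1}(Qy+z)$. The restriction of $\pi H^{-1}Q$ to $\Lcal$ is self-adjoint and positive definite in the $H$-inner product. Combining these facts with \eqref{eq.model}, \eqref{eq.feas}, and \eqref{eq.split}, we find $c_1,C_1>0$ such that, for large $k$,
\begin{align*}
 w^THd_k&\geq c_0\psi_k-C_1\phi_k+\sigma_k\big(\Lambda(y_k,Z_k)-w^TZ_k\big)-o(r_k),\\
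 \|\pi\Delta_{k+1}\|_H&\leq(1-c_1\alpha_k)\|\pi\Delta_k\|_H+\alpha_k\big(C_1(\psi_k+\phi_k+\sigma_k\|Z_k\|)+o(r_k)\big),\\
 \phi_{k+1}&\leq(1-\kappa\alpha_k)\phi_k+\alpha_k\,o(r_k).
\end{align*}
By \eqref{eq.split}, there is also $c_2>0$ with $\psi_k+\phi_k+c_1\|\pi\Delta_k\|_H\geq3c_2\|\Delta_k\|-o(r_k)$. For $0<\gamma\leq\min\{1,c_0/(C_1+1)\}$, define
\begin{align*}
 W_k&:=w^TH\Delta_k-\gamma\|\pi\Delta_k\|_H-\kappa^{-1}(2C_1+1)\phi_k,\\
 \Theta(y,z)&:=\gamma c_2\|y\|+\Lambda(y,z)-w^Tz-\gamma(C_1+1)\|z\|.
\end{align*}
Combine the three inequalities with these weights. For large $k$, the terms $o(r_k)$ total at most $\gamma c_2\|\Delta_k\|+\gamma\sigma_k\|Z_k\|$, so
\begin{equation}\label{eq.drift}
 W_{k+1}-W_k\geq\alpha_k\big(\gamma c_2\|\Delta_k\|+\sigma_k\Theta(y_k,Z_k)\big).
\end{equation}

Let $\bar\Theta(y):=\E[\Theta(y,Z)]$. If $c_2\|y\|\geq1+(C_1+1)\E\|Z\|$, then $\bar\Theta(y)\geq\gamma$. The remaining $y$ lie in a ball that does not depend on $\gamma$, and $\E[\Lambda(y,Z)]$ has a positive lower bound on this ball. So we can fix $\gamma$ such that $\bar\Theta\geq\gamma$ everywhere. The variables $U_k:=\Theta(y_k,Z_k)-\bar\Theta(y_k)$ are martingale differences. Their variances are bounded, since $\Theta$ is Lipschitz continuous in $z$ uniformly in $y$. Hence $\sum\beta_kU_k$ converges almost surely. Finally, $|W_k|\leq C\|\Delta_k\|$ for large $k$, so \eqref{eq.drift} contradicts Lemma~\ref{lem.repel}(b).
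\end{proof}

Copositivity implies $\val(S)\geq0$, but the converse fails badly. For $|\Bcal|\geq2$ and $\delta>0$, the matrix $S=(1+\delta)\one\one^T/|\Bcal|-I$ has $S\one=\delta\one$, so $\val(S)>0$. Yet every $u\geq0$ whose angle with $\one$ exceeds $\arctan\sqrt\delta$ has $u^TSu<0$. On the other hand, part (b) applies to the maximizer following Theorem~\ref{th.threshold}. Thus each matrix of the periodic sequence there, used alone, avoids the point to which their alternation converges.

\section{An Explicit Example}\label{sec.example}

The preceding constructions involve limits. The following example has moderate constants and uses $H_k=I$ and $\xi_0=1$, the values used in the experiments of~\cite{CRZ}. Let $m=0$ and $n=2$, and let $f$ be any bounded function with a bounded Lipschitz gradient such that
\[
 f(x)=\frac{7[x]_1[x]_2-[x]_1^2-[x]_2^2}{50}\quad\text{for }\|x\|\leq3.
\]
The origin is a KKT point, and $f$ decreases quadratically along both coordinate axes.

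\begin{proposition}\label{prop.example}
Let $H_k=I$, $\xi_0=1$, and $x_1\in[0,\frac12]^2$.
\begin{itemize}
\item[(a)] If $g_k=\nabla f(x_k)$ for all $k$ and the two components of $x_1$ differ, then the origin is not an accumulation point of $\{x_k\}$.
\item[(b)] Under Assumption~\ref{ass.g} with $\Sigma=I$, schedule \eqref{eq.power}, and $\sigma_1=1$, one has $\P[x_k\to0]\geq1-O(k_0^{1-2b})$ as $k_0\to\infty$.
\end{itemize}
Moreover, with $\Sigma=I$, one has $\P[x_k\to0]>0$ for every $x_1\geq0$, both under Assumption~\ref{ass.g} and for the variant \eqref{eq.avg}.
\end{proposition}
\begin{proof}
Write a point as $(p+q,p-q)$. In these coordinates the quadratic equals $0.1p^2-0.18q^2$, and $I-Q$ maps the point to the vector with components $0.9p\pm1.18q$.

For (a), as long as $f(x_k)\geq0$ one has $|q|\leq\sqrt5p/3$, so $1.18|q|\leq0.9p$ and $d_k=-Qx_k$. The iteration then multiplies $p$ by $1-0.1\alpha_k$ and $q$ by $1+0.18\alpha_k$. In particular, $\|x_{k+1}\|\leq2p\leq1$. Since $q\neq0$ initially and $\sum\alpha_k=\infty$, eventually $f(x_k)<0$. The sequence $\{f(x_k)\}$ is nonincreasing, because $\nabla f(x_k)^Td_k\leq-\|d_k\|^2$ and $\alpha_k\leq2/L$. This proves (a).

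For the other claims, let $\varpi(u):=\omega_1(-u)=u\Phi(u)+\Phi'(u)$. Then $\varpi>0$, $\varpi'=\Phi$, and $0<\varpi''<0.4$. With $u:=0.9p$ and $v:=1.18q$, the $p$- and $q$-coordinates of $\bar D$ are
\[
 F_p=\tfrac12\big(\varpi(u+v)+\varpi(u-v)\big)-p,\qquad F_q=\tfrac12\big(\varpi(u+v)-\varpi(u-v)\big)-q.
\]
We check that $\Rcal:=\{0\leq p\leq\frac{10}9,\ |q|\leq\frac14\}$ is trapping. At $p=0$, one has $F_p>0$. At $p=\frac{10}9$,
\[
 F_p\leq\varpi(1)+0.2v^2-\tfrac{10}9<1.0834+0.0175-1.1111<0.
\]
For $u\geq0$ one has $\Phi(u+a)+\Phi(u-a)\leq2\Phi(u)$ for all $a$. So, at $q=\frac14$,
\[
 F_q\leq v\,\Phi(u)-q\leq(1.18\,\Phi(1)-1)q<0,
\]
since $\Phi(1)<0.8414$. The face $q=-\frac14$ is symmetric. Finally, $\Rcal\supseteq[0,\frac12]^2$ and $R<3$. Lemma~\ref{lem.vertex} applies with $t=\frac12$ and $\bar\sigma=1$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

Polynomially vanishing variance and gradient averaging remove the bias of the stochastic SQP direction to the extent needed for first-order convergence. At weakly active bounds, the remaining bias can still decide which KKT points are limits. With varying matrices it can stabilize a point regardless of the sign of its curvature. With a constant matrix, and positive curvature on the lineality space, the sign of a game value takes the place of copositivity.

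These results have limits. They require strict complementarity to fail, and Theorems~\ref{th.periodic} and~\ref{th.constant}(a) give no lower bound on the probability of convergence. The periodic sequences are worst-case constructions, and we make no claim about quasi-Newton matrices. We have not analyzed the larger step sizes allowed in~\cite{CRZ} or the schedule $\beta_k\propto1/k$. For a constant matrix, we have not treated $\val(S)=0$ or Hessians that fail to be positive definite on $\Lcal$. The threshold for $n\in\{2,3\}$ is also left open.

\begin{thebibliography}{99}

\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM Journal on Optimization}, 31(2):1352--1379, 2021.

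\bibitem{BHS} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. arXiv:2108.02072, 2021.

\bibitem{CM} C.~Chen and O.~L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Computational Optimization and Applications}, 5:97--138, 1996.

\bibitem{CRZ} F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints. arXiv:2302.14790, 2023.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

\bibitem{GNMN} Y.~Gao, M.~K. Ng, M.~W. Mahoney, and S.~Na. Online inference of constrained optimization: Primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.

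\bibitem{Geb} H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21:364--379, 1941.

\bibitem{GT} N.~I.~M. Gould and Ph.~L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. \emph{Mathematical Programming}, 85:433--438, 1999.

\bibitem{LH} S.~Li and J.~Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

\bibitem{NLR} M.~Nouiehed, J.~D. Lee, and M.~Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

\bibitem{PB} P.~Patrinos and A.~Bemporad. Proximal Newton methods for convex composite optimization. In \emph{52nd IEEE Conference on Decision and Control}, pages 2358--2363, 2013.

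\bibitem{Pem} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{The Annals of Probability}, 18(2):698--712, 1990.

\bibitem{QMMZ} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

\bibitem{Rob} S.~M. Robinson. Strongly regular generalized equations. \emph{Mathematics of Operations Research}, 5(1):43--62, 1980.

\bibitem{Sparse} Strict saddle avoidance and escape times in sparse optimization without strict complementarity. Preprint, arXiv:2612.49702.

\bibitem{Won} W.~M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Transactions on Automatic Control}, 12(6):660--665, 1967.

\bibitem{ZLSU} L.~Ziyin, B.~Li, J.~Simon, and M.~Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.

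\end{thebibliography}

\end{document}
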